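# Polynomial-Time Discovery of Dense Random Causal Networks and Their Latent Confounders in the Gaussian Post-Nonlinear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Most methods for causal discovery with hidden confounders look for conditional independencies or other rank constraints. A dense random network with many confounders has none. We show that it can nevertheless be learned in polynomial time from polynomially many samples. We study a Gaussian model in which each of $m$ variables is observed through an unknown increasing function, and the graph is random with constant edge probability. The edge weights are independent and symmetric with bounded density, and those between observed variables are of order $1/\sqrt m$. The unknown noise variances and the covariance of the $l$ confounders only need to be well conditioned. For $l\le m/\mathrm{polylog}(m)$, we recover $l$ and the Markov equivalence class of the observed network with high probability. For $l\le\sqrt m/\mathrm{polylog}(m)$ and weights of non-zero excess kurtosis, we also recover which confounder acts on which variable, and how the confounders are correlated. If moreover $l\to\infty$, every edge into an observed variable is recovered with its direction and weight.

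## 1. Introduction

Knowing that two variables are confounded says little about a system. We would rather know how many hidden causes there are, what each of them acts on, and which direct effects remain once they are accounted for.

Kaltenpoth & Vreeken (2023) pose this problem for Gaussian variables measured through unknown nonlinearities. They argue that the model becomes identifiable on large Erdős–Rényi graphs with a fixed number of confounders, however dense the graph is, and they fit it with a variational autoencoder. Their consistency result concerns the global optimum of an $\ell_0$-penalized score in the sparse linear case. This leaves open whether any efficient algorithm can find a dense network and its confounders, and how many confounders it can tolerate.

The usual tools do not answer this question. Degrees grow linearly in the number $m$ of observed variables. No variable is a pure measurement of a confounder. The nonlinearities erase all information about scale. Once there are more than a constant times $\log m$ confounders, not a single minor of the underlying covariance matrix vanishes (Proposition 1).

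In this paper, we give an algorithm with polynomial running time and sample size for this setting, assuming random symmetric weights of order $1/\sqrt m$. It recovers the observed network up to Markov equivalence under as many as $m/\mathrm{polylog}(m)$ confounders (Theorem 2). For up to $\sqrt m/\mathrm{polylog}(m)$ confounders, and under a kurtosis condition, it recovers the confounders individually, even when they are correlated (Theorem 3).

The main idea is that a small block of variables at the end of the causal order can measure all confounders exactly. The edges into this block can be found before anything is known about the confounders. The missing edges then define a low-rank completion problem whose solution removes the confounding from the entire network.

Section 3 contains the results and the method. The appendices contain complete proofs.

## 2. Preliminaries

### 2.1. Notation

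We write $X=(X_1,\dots,X_m)$ for the observed variables and $Z=(Z_1,\dots,Z_l)$ for the confounders. The identity matrix is $\mathrm{Id}$, the entrywise product is $\circ$, and $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. A set of nodes is *ancestral* if it contains the parents of its members. The *moral graph* of a directed acyclic graph (DAG) joins two nodes if they are adjacent or share a child. Two DAGs are Markov equivalent if they have the same skeleton and v-structures (Verma & Pearl, 1990).

### 2.2. Structural Causal Model

We use the model of Kaltenpoth & Vreeken (2023), but let the confounders be dependent:

$$Y=A^\top Y+B^\top Z+\epsilon,\qquad X_i=\tau_i(Y_i). \tag{1}$$

Here $Z\sim N(0,\Phi)$ with $\Phi_{hh}=1$, the noise terms $\epsilon_j\sim N(0,\sigma_j^2)$ are independent of each other and of $Z$, and each $\tau_i$ is strictly increasing.

Let $G$ be the DAG given by the non-zero entries of $A$ and $B$, and let $G_X$ be its observed part. We call a graph *equivalent* to $G$ if it is Markov equivalent to $G$ and differs only in the directions of edges between observed nodes.

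The $\tau_i$ absorb the scale of $Y$, so estimated weights always refer to standardized $Y_i$. The labels and signs of the confounders are arbitrary, and we recover them only up to these choices.

**Problem Statement.** *Given $n$ independent samples of $X$, find $l$, $G$, $\Phi$ and the weights in time polynomial in $m$ and $n$. The causal order, the $\sigma_j$ and the $\tau_i$ are unknown.*

## 3. Theory and Methodology

### 3.1. Dense Random Networks

Fix $p\in(0,1)$ and $\kappa>1$, and put $q=1-p$. In the analysis we number the observed nodes in causal order. The algorithm sees them in an arbitrary fixed order.

**Assumption 1.** *Each edge $Z_h\to Y_j$, and each edge $Y_i\to Y_j$ with $i<j$, is present independently with probability $p$.*

**Assumption 2.** *The weights are $a_{ij}=\xi_{ij}/\sqrt m$ and $b_{hj}=\gamma\,\xi'_{hj}/\sqrt m$ for an unknown $\gamma\in[1,\sqrt m]$. The $\xi_{ij},\xi'_{hj}$ are independent copies of a variable $\xi$ that is zero when the edge is absent. Otherwise it has a fixed symmetric density, bounded by $\kappa$ and supported on $1/\kappa\le|x|\le\kappa$.*

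The factor $1/\sqrt m$ keeps the joint effect of linearly many parents comparable to the noise. The range of $\gamma$ covers confounders as weak as ordinary variables, as well as confounders with loadings of constant size.

**Assumption 3.** *The $\sigma_j$ and the eigenvalues of $\Phi$ lie in $[1/\kappa,\kappa]$. They are fixed before the graph is drawn, and are otherwise arbitrary.*

Our last assumption is needed only to tell the confounders apart. It holds automatically if $p<1/3$.

**Assumption 4.** *The excess kurtosis $\chi=E\xi^4/(E\xi^2)^2-3$ is non-zero.*

The algorithm knows the constants $p$, $\kappa$ and, where needed, $\chi$. We first show why it cannot be constraint-based.

**Proposition 1 (No Rank Constraints).** *Under Assumptions 1–3 there is a constant $C$ such that, if $l\ge C\log m$, then with probability tending to one every square submatrix of $\mathrm{Cov}(Y)$ is nonsingular.*

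In particular, no conditional independence holds among the $X_i$, and no tetrad or higher rank constraint holds among the $Y_i$.

### 3.2. Efficient Recovery

Below, $c_*$ is an absolute constant, and $C$ depends only on $\kappa$ and the law of $\xi$. Probabilities are over the graph, the weights, the samples and the algorithm's random choices, and limits are taken as $m\to\infty$.

**Theorem 2 (Observed Network).** *Let Assumptions 1–3 hold and let $0\le l\le m/(\log m)^{c_*}$. There is an algorithm that, for any $\alpha\in(0,1]$, takes $n\ge m^C/\alpha^2$ samples of $X$, runs in time $\mathrm{poly}(m,n)$, and with probability $1-o(1)$ returns*

1. *the number $l$ of confounders,*
2. *a DAG that is Markov equivalent to $G_X$, and*
3. *for all but $\lceil\log\log m\rceil$ nodes, their true observed parents and the weights of these edges to within $\alpha$.*

**Theorem 3 (Network and Confounders).** *Suppose in addition that Assumption 4 holds and $1\le l\le\sqrt m/(\log m)^{c_*}$. Within the same bounds on time and samples, and with probability $1-o(1)$, the algorithm returns a graph equivalent to $G$ and the entries of $\Phi$ to within $\alpha$. If no other graph is equivalent to $G$, it also returns all entries of $A$ and $B$ to within $\alpha$.*

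Since $\Phi$ is recovered, the causal relations among the confounders can be studied by any method for fully observed Gaussian variables. The ambiguity in Theorem 3 disappears as the number of confounders grows.

**Corollary 4 (Full Orientation).** *The probability that another graph is equivalent to $G$ lies between $p(p^2+q^2)^l$ and $C(p^2+q^2)^l$. Hence, if $l\to\infty$ in Theorem 3, the algorithm returns $G$ itself with probability $1-o(1)$.*

With free noise variances, equivalent graphs generate the same distributions of $Y$, and hence of $X$. So for fixed $l$, the nonlinear case of Theorem 3 of Kaltenpoth & Vreeken (2023) can hold only up to equivalence.

### 3.3. The Method

*Proof Sketch for Theorems 2 and 3.* Rank correlations give the correlation matrix of $Y$. We then proceed in four steps.

**Step 1: Find the last variables.** For a node with few children, the partial correlations with its non-neighbours are much smaller than an edge weight. This reveals the late nodes and their neighbours. We orient an edge between two late nodes by adding up the faint signals of linearly many v-structures. We obtain an exact final segment $I$ of the causal order, with all its parents.

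**Step 2: Remove the confounders.** Let $\Gamma$ be the matrix of coefficients for regressing $Y_I$ on the other variables $Y_J$. Up to scaling,

$$\Gamma\,(\mathrm{Id}-A_{II})=A_{JI}+N,\qquad \operatorname{rank}N=l .$$

We know the supports of $A_{II}$ and $A_{JI}$, but not their values. This differs from ordinary matrix completion because the unknown $A_{II}$ affects the entries that we would otherwise observe. Acyclicity resolves the difficulty: the effect on each column depends only on earlier columns, so the error terms are martingales. Alternating projections then converge to $N$, and $N$ determines $\mathrm{Cov}(Y\mid Z)$ for all variables.

**Step 3: Peel off sinks.** Given $Z$, a node of minimum moral degree is a sink until only about $\log\log m$ nodes remain. We order these by exhaustive search.

**Step 4: Separate the confounders.** The loadings are now known up to an invertible linear map. Their fourth moments identify this map approximately, and their zeros identify it exactly. ∎

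## 4. Related Work

The closest algorithmic work is by Frot et al. (2019). They remove confounders using the sparse plus low-rank decomposition of Chandrasekaran et al. (2012), run a score-based search, and handle monotone distortions by rank correlations. We follow this overall plan. Their guarantee assumes polylogarithmic degrees and does not identify individual confounders, whereas our degrees are linear. Related deconfounding methods are given by Bellot & van der Schaar (2021), Agrawal et al. (2023) and Yu & Honorio (2026).

Latent structure can be learned from rank constraints (Silva et al., 2006; Dong et al., 2024), which Proposition 1 rules out here. The greedy search of Dong et al. (2025) needs pure children. Anandkumar et al. (2013) recover sparse loadings of dependent factors in measurement models without edges between observed variables. Asiaee et al. (2026) show that sparsest representations identify the equivalence class of a bow-free graph. In our model, every observed edge is confounded once $l\ge C\log m$. Barber et al. (2022) and Sturma et al. (2025) identify parameters when the graph is known. We know of no earlier polynomial-time guarantee for recovering a dense Gaussian network together with its confounders.

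Several ingredients are borrowed.

- Rank-based estimation of Gaussian copulas follows Liu et al. (2012).
- Step 1 uses nodes comparable to all others, studied in random orders by Alon et al. (1994).
- Step 2 adapts the tangent-space analysis of Candès & Recht (2009), the initialization of Keshavan et al. (2010), and alternating projections as in Netrapalli et al. (2014).
- Minimum-degree orderings were used for causal discovery by Solus et al. (2021) and Squires et al. (2020).
- Step 4 uses random fourth-moment contractions as in Schramm & Steurer (2017).

## 5. Conclusion

Dense random Gaussian networks with weights of order $1/\sqrt m$ can be learned efficiently under unknown monotone distortions, even when they satisfy no rank constraint.

The range of Theorem 2 is within a polylogarithmic factor of $l=qm/(2p)$, beyond which the model has more weights than there are correlations. The bound $\sqrt m$ in Theorem 3 arises because Step 4 is independent component analysis in dimension $l$ with $m$ samples. Auddy & Yuan (2023) give evidence that efficient methods for that task need about $l^2$ samples, but we prove no lower bound for our model. Our guarantees are asymptotic, and we have not optimized the polynomials. Weights of constant size, or weights arbitrarily close to zero, remain open.

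## References

- Agrawal, Squires, Prasad, Uhler. The DeCAMFounder. *JRSS B*, 2023.
- Alon, Bollobás, Brightwell, Janson. Linear extensions of a random partial order. *Ann. Appl. Probab.*, 1994.
- Anandkumar, Hsu, Javanmard, Kakade. Learning linear Bayesian networks with latent variables. *ICML*, 2013.
- Asiaee, Pal, O'Quinn, Long. arXiv:2611.39959, 2026.
- Auddy, Yuan. Large dimensional independent component analysis. arXiv:2303.18156, 2023.
- Barber, Drton, Sturma, Weihs. Half-trek criterion for identifiability of latent variable models. *Ann. Statist.*, 2022.
- Bellot, van der Schaar. Deconfounded score method. arXiv:2103.15106, 2021.
- Candès, Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 2009.
- Chandrasekaran, Parrilo, Willsky. Latent variable graphical model selection via convex optimization. *Ann. Statist.*, 2012.
- Chickering. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.
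- Dong et al. A versatile causal discovery framework to allow causally-related hidden variables. *ICLR*, 2024.
- Dong et al. Score-based greedy search for structure identification of partially observed causal models. arXiv:2510.04378, 2025.
- Erdős. On a lemma of Littlewood and Offord. *Bull. AMS*, 1945.
- Frot, Nandy, Maathuis. Robust causal structure learning with some hidden variables. *JRSS B*, 2019.
- Kaltenpoth, Vreeken. Nonlinear causal discovery with latent confounders. *ICML*, 2023.
- Keshavan, Montanari, Oh. Matrix completion from a few entries. *IEEE Trans. Inf. Theory*, 2010.
- Kwapień, Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 1970.
- Liu, Han, Yuan, Lafferty, Wasserman. High-dimensional semiparametric Gaussian copula graphical models. *Ann. Statist.*, 2012.
- Netrapalli, Niranjan, Sanghavi, Anandkumar, Jain. Non-convex robust PCA. *NeurIPS*, 2014.
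- Schramm, Steurer. Fast and robust tensor decomposition with applications to dictionary learning. *COLT*, 2017.
- Silva, Scheines, Glymour, Spirtes. Learning the structure of linear latent variable models. *JMLR*, 2006.
- Solus, Wang, Uhler. Consistency guarantees for greedy permutation-based causal inference algorithms. *Biometrika*, 2021.
- Squires, Amaniampong, Uhler. Efficient permutation discovery in causal DAGs. arXiv:2011.03610, 2020.
- Sturma, Kranzlmüller, Portakal, Drton. Matching criterion for identifiability in sparse factor analysis. arXiv:2502.02986, 2025.
- Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 2011.
- Verma, Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.
- Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Yu, Honorio. arXiv:2609.18535, 2026.

## A. Conventions and Basic Estimates

Constants $c,C>0$ depend only on $\kappa$ and the law of $\xi$, and may change between lines. We write $x\asymp y$ for $cy\le x\le Cy$. Put $L=\log m$. The notation $\tilde O(y)$ hides a factor $L^K$ with $K$ absolute, and for matrices it refers to the operator norm.

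An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $m^{-\omega(1)}$. We intersect polynomially many such events without comment.

Set
$$\eta=L^{-c_*/6},\qquad k_0=\lfloor\eta^4m\rfloor,\qquad\text{so that }l\le\eta^6m .$$
The finitely many exponents $K$ below do not depend on $c_*$. We choose $c_*$ so large that $\tilde O(\sqrt\eta)=o(1/L)$ for all of them.

**Tools.** We use the following known results.

- **(T1)** Let $D_t$ be $d_1\times d_2$ martingale differences with $\|D_t\|\le b$. Let $V$ be the larger norm of $\sum E_{t-1}D_tD_t^\top$ and $\sum E_{t-1}D_t^\top D_t$. Then
$$P\big(\|\textstyle\sum D_t\|\ge x,\ V\le v\big)\le(d_1+d_2)e^{-x^2/(2v+2bx/3)}$$
(Tropp, 2011). In polynomial dimension, the sum is thus $\tilde O(\sqrt v+b)$ w.o.p. This includes independent scalar and vector sums. If the bound $b$ holds only w.o.p., we truncate or stop the sum.
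- **(T2)** Let $\Xi$ have independent centred entries bounded by $C/\sqrt m$, and let $U,V$ be fixed with $d_1,d_2$ orthonormal columns. Then $\|U^\top\Xi V\|\le C(\sqrt{d_1+d_2}+L)/\sqrt m$ w.o.p., by the usual net argument (Vershynin, 2018).
- **(T3)** A sum of $s$ independent random signs, with coefficients of magnitude at least $a$, lies in a given interval of length $x$ with probability at most $C(1+x/a)/\sqrt s$ (Erdős, 1945).
- **(T4)** Taking the strictly upper triangular part of a $k\times k$ matrix multiplies its norm by $O(\log k)$ (Kwapień & Pełczyński, 1970).
- **(T5)** If $z$ has independent, centred, bounded entries of variance one, then $z^\top\Theta z=\operatorname{tr}\Theta+\tilde O(\|\Theta\|_F)$ w.o.p. This is the Hanson–Wright inequality (Vershynin, 2018).

**Normalization.** Dividing $Y_j$ by $\sigma_j$, we assume unit noise variances. The weights remain independent and symmetric, and the non-zero ones satisfy $|a_{ij}|\asymp1/\sqrt m$ and $|b_{hj}|\asymp\gamma/\sqrt m$.

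Put $\bar a_{ij}=a_{ij}+a_{ji}$ and $R=\mathrm{Id}-A$, and let $\rho_i$ be the $i$-th row of $R$, written as a column. Let $\tilde Z=\Phi^{-1/2}Z$ and $W=\Phi^{1/2}B$, with columns $w_j$. Then $F=\mathrm{Cov}(Y,\tilde Z)=R^{-\top}W^\top$, and

$$\Sigma=\mathrm{Cov}(Y)=(RR^\top)^{-1}+FF^\top,\qquad K=\Sigma^{-1}=R(\mathrm{Id}-P)R^\top,$$

where $P=W^\top(\mathrm{Id}+WW^\top)^{-1}W$ satisfies $0\preceq P\preceq\mathrm{Id}$.

For a fixed set $S$ of nodes, and any $s\ge\max(|S|,k_0/2)$, (T1) gives w.o.p.

$$B_SB_S^\top=\nu_S\,\mathrm{Id}+\tilde O(\gamma^2\sqrt{ls}/m),\qquad \nu_S=\sum_{j\in S}Eb_{1j}^2\asymp\gamma^2|S|/m. \tag{2}$$

**Lemma 5.** *Let $d_i=m-i$. W.o.p., for all $r\ne i$,*

$$K_{ri}=-\bar a_{ri}+\tilde O\Big(\frac{\sqrt{d_i+l}}m\Big),\qquad K_{ii}=\|\rho_i\|^2+\tilde O\Big(\frac lm\Big),\qquad (P\rho_i)_r=\tilde O\Big(\frac{\sqrt l}m\Big).$$

*In particular, $K_{ii}\asymp1$.*

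*Proof.* By (2), $\|Pe_j\|^2\le P_{jj}\le Cl/m$. Let $W_{-i}$ be $W$ without column $i$. By the Sherman–Morrison formula,
$$|P_{ij}|\le|w_i^\top(\mathrm{Id}+W_{-i}W_{-i}^\top)^{-1}w_j|\qquad(i\neq j).$$
Applying (T1) to the entries of $b_i$ gives $P_{ij}=\tilde O(\sqrt l/m)$.

Now condition on $B$ and use $\rho_i=e_i-\sum_ua_{iu}e_u$. Since $\operatorname{tr}P\le l$, (T1) gives $\|P\rho_i\|^2\le\|P^{1/2}\rho_i\|^2=\tilde O(l/m)$. It also gives the bound on $(P\rho_i)_r$.

Conditioning further on row $i$, we get $\rho_r^\top P\rho_i=\tilde O(\sqrt l/m)$ and
$$\rho_r^\top\rho_i=-\bar a_{ri}+\sum_{u>i}a_{ru}a_{iu}=-\bar a_{ri}+\tilde O(\sqrt{d_i}/m).$$
The lemma follows from $K_{ri}=\rho_r^\top(\mathrm{Id}-P)\rho_i$. ∎

**Sampling error.** By (T2), $\|A\|\le C$ w.o.p. The products of weights along distinct paths are uncorrelated, so $E\|R^{-1}\|_F^2\le m(1+C/m)^m$. Hence $\|R^{-1}\|\le m$ with probability $1-O(1/m)$, and the eigenvalues of $\Sigma$ then lie in $[c,Cm^3]$.

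For an independent copy $X'$ of $X$,
$$E\,\mathrm{sign}\big((X_i-X_i')(X_j-X_j')\big)=\tfrac2\pi\arcsin\mathrm{corr}(Y_i,Y_j).$$
Pairing the samples and using Hoeffding's inequality, we estimate all correlations of $Y$ to within $\zeta=C\sqrt{L/n}$ with probability $1-O(1/m)$.

We describe the algorithm for exact correlations, and call a computation *stable* if an input error $\zeta\le m^{-C}$ causes an output error of at most $m^C\zeta$. Products, inverses, least-squares solutions and singular subspaces are stable when norms are polynomially bounded and the relevant singular values and gaps are at least inverse polynomial. We record these bounds as they arise. Each threshold decision that we rely on has an inverse-polynomial margin, so it survives the sampling error.

The correlations determine $\bar K_{ri}=K_{ri}/\sqrt{K_{rr}K_{ii}}$. Thus the algorithm knows the covariance of a rescaled $Y$, with scale factors $\sqrt{K_{ii}}\asymp1$.

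## B. Proofs

### B.1. Finding the Last Variables

**Lemma 6.** *W.o.p., one can find in polynomial time a set $I=\{m-k+1,\dots,m\}$ with $k_0/2\le k\le k_0$, together with the observed parents of all its nodes.*

*Proof.* **Late nodes.** Put $\theta=\eta/\sqrt m$. Let $T$ be the set of nodes $i$ such that $|\bar K_{ri}|\le\theta$ for at least $qm/2$ nodes $r$. We claim that

$$\{i:d_i\le2k_0\}\subseteq T\subseteq\{i:d_i\le\eta m\}.$$

If $d_i\le2k_0$, each of the $(q+o(1))m$ non-neighbours $r$ of $i$ has $|\bar K_{ri}|\le\theta/2$ by Lemma 5. This gives the first inclusion.

Let $d_i>\eta m$. Condition on $B$ and row $i$ of $A$, and put $x=(\mathrm{Id}-P)\rho_i$. Then $|x_u|\ge c/\sqrt m$ for every child $u$ of $i$, and
$$K_{ri}=x_r-\sum_ua_{ru}x_u.$$
If $d_r>\eta m$, then w.o.p. $r$ and $i$ share at least $c\eta m$ children. Applying (T3) to the signs of row $r$ gives
$$P(|K_{ri}|\le C\theta)\le \frac{C(1+\theta m)}{\sqrt{\eta m}}+m^{-\omega(1)}=O(\sqrt\eta).$$
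These events are conditionally independent over $r$. So w.o.p. only $o(m)$ nodes have $|\bar K_{ri}|\le2\theta$, which gives the second inclusion.

For $i\in T$, the error in Lemma 5 is $\tilde O(\sqrt{\eta/m})$. Hence $r$ is adjacent to $i$ exactly when $|\bar K_{ri}|>1/(L\sqrt m)$, and then $\mathrm{sign}\,\bar K_{ri}=-\mathrm{sign}\,\bar a_{ri}$.

**Directions.** For adjacent $i,j\in T$, compute
$$t_{ij}=\sum_r\mathrm{sign}(\bar K_{rj})\,\bar K_{ri},$$
summing over the neighbours $r\ne i$ of $j$ that are not adjacent to $i$.

Fix adjacent $i,j$ with $d_i,d_j\le\eta m$, and put $s_r=\mathrm{sign}\,\bar a_{rj}$. Then w.o.p. $t_{ij}=-\sum_rs_r\bar K_{ri}$. Condition on everything except the signs $s_r$ in this sum. The entry $\bar K_{ri}$ depends only on $B$ and on rows $r$ and $i$ of $A$. It is therefore a function of $s_r$ alone, and it is constant if $r>j$.

Flipping one sign preserves the law of the model, so Lemma 5 holds for both values of $s_r$. The summands are thus independent and of size $\tilde O(\sqrt{\eta/m})$, and the sum is within $\tilde O(\sqrt\eta)$ of its conditional mean.

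Terms with $r>j$ have mean zero. For $r<j$, changing $s_r$ from $-1$ to $1$ changes $K_{ri}$ by $-2|a_{rj}|x_j$, where again $x=(\mathrm{Id}-P)\rho_i$. It leaves $\|\rho_r\|$ unchanged, and by the bound on $(P\rho_r)_j$ it changes $K_{rr}$ by $\tilde O(1/m)$. Therefore

$$t_{ij}=x_j\sum_{r<j}\frac{|a_{rj}|}{\sqrt{K_{rr}K_{ii}}}+o(1),\qquad x_j=-a_{ij}+o(1/\sqrt m),$$

with $r$ restricted as before. The sum has $\asymp m$ terms, so it is $\asymp\sqrt m$. Thus $|t_{ij}|\ge c$ if $i\to j$, and $t_{ij}=o(1)$ if $j\to i$. Comparing $|t_{ij}|$ with $|t_{ji}|$ orients every edge of the induced graph $G[T]$.

**A final segment.** Search for a node $v\in T$ with two properties:

- in $G[T]$, every other node is an ancestor or a descendant of $v$;
- the set $I$ consisting of $v$ and its descendants in $G[T]$ has size between $k_0/2$ and $k_0$.

For such a node, $I=\{u\in T:u\ge v\}$. Since $T$ contains the last $2k_0$ nodes, $I=\{v,\dots,m\}$. Every neighbour of $I$ outside $I$ is then a parent.

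It remains to show that $v$ exists. Let $k_0/2\le d_v+1\le k_0$. W.o.p., every $u$ with $|u-v|>L^2$ is joined to $v$ by a directed path of length two through one of the last $2k_0$ nodes. All nearer nodes are ancestors or descendants of $v$ provided that, for each $s\le L^2$, the node $v+s$ has a parent in $[v,v+s)$ and $v-s$ has a child in $(v-s,v]$. This event has probability at least $\prod_{s\ge1}(1-q^s)^2>0$. It is independent across $ck_0/L^2$ disjoint windows, so w.o.p. it holds in one of them. ∎

### B.2. Removing the Confounders

**Lemma 7.** *With probability $1-o(1)$, one can find $l$ and stably compute $FO^\top$ for some orthogonal matrix $O$, in polynomial time. The rows are scaled in the same way as $Y$.*

*Proof.* It suffices to establish the estimates below w.o.p. for each fixed $k\in[k_0/2,k_0]$. Let $I$ be the last $k$ nodes, let $J$ be the rest, and put $\delta=\sqrt{k/m}\asymp\eta^2$.

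**Set-up.** Multiply $Y_r$ by $t_r=\sqrt{(\Sigma_{JJ}^{-1})_{rr}}$ for $r\in J$, and $Y_j$ by $t_j=\sqrt{K_{jj}}$ for $j\in I$. Call the result $Y'$. Its covariance is determined by the correlations.

Lemma 5, which also applies to the submodel on $J$, gives $t_r\asymp1$ and $t_j=1+O(\delta^2)$. The diagonal matrices $t_J,t_I$ do not depend on $A_{JI}$. Put
$$\Xi=t_J^{-1}A_{JI}t_I,\qquad M=t_I^{-1}R_{II}t_I.$$
The structural equations for $I$ read
$$H:=M^\top Y_I'-\Xi^\top Y'_J=t_I(W_I^\top\tilde Z+\epsilon_I). \tag{3}$$
Define the computable matrix $\Gamma$ by $E[Y'_I\mid Y'_J]=\Gamma^\top Y_J'$. Taking conditional expectations in (3) gives
$$\Gamma M=\Xi+N,\qquad N=t_J^{-1}R_{JJ}W_J^\top(\mathrm{Id}+W_JW_J^\top)^{-1}W_It_I. \tag{4}$$

Let $Q$ be an orthonormal basis of the column space of $W_J^\top$. By (T2), $Q^\top R_{JJ}Q=\mathrm{Id}+o(1)$, so $R_{JJ}Q$ has singular values $\asymp1$. By (2) and (T1), its rows have norm $\tilde O(\sqrt{l/m})$.

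By (2), the singular values of $W_J$ are $\asymp\gamma\ge1$ and those of $W_I$ are $\asymp\gamma\delta$. Hence $N$ has exactly $l$ non-zero singular values, all $\asymp\delta$. Orthonormal bases $U,V$ of its column and row spaces have rows of norm $\tilde O(\sqrt{l/m})$ and $O(\sqrt{l/k})$, respectively. Both bounds are $\tilde O(\eta)$.

The columns of $V$ span the column space of $t_IB_I^\top$. For $i\in I$, the children of $i$ satisfy $\nu_{\mathrm{ch}(i)}\le(p+o(1))\nu_I$ w.o.p. So (2) gives, for the rows of $V$ indexed by these children,
$$\|V_{\mathrm{ch}(i)}\|^2\le p+o(1). \tag{5}$$

From now on, condition on $B$, $A_{JJ}$ and $A_{II}$. This fixes $N$ and $M$, while $\Xi$ has independent symmetric entries. Let $E_{rj}=1$ if $\Xi_{rj}=0$, and $E_{rj}=0$ otherwise. The algorithm knows $E$, whose entries are independent with mean $q$.

The rows of $\Xi$ have norm $O(\delta)$. By (T1), its singular values are $\asymp1$. By (T2), $\|\Xi^\top U\|=O(\delta)$ and $\|M-\mathrm{Id}\|=O(\delta)$. Thus $\Gamma=\Xi+O(\delta)$.

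Order $I$ topologically, by a rule that uses only $G[I]$. In both martingale arguments below, we reveal the entries of $\Xi$ column by column in this order.

**Injectivity.** Let $\mathcal T=\{UC_1+C_2V^\top\}$, with $C_1,C_2$ arbitrary, be the tangent space at $N$. Let $\mathcal D$ be the space of $I\times I$ matrices supported on the edges of $G[I]$. We claim that
$$\|E\circ(\Theta-\Gamma\Delta)\|_F\ge c\,(\|\Theta\|_F+\|\Delta\|_F)\qquad\text{for all }\Theta\in\mathcal T,\ \Delta\in\mathcal D. \tag{6}$$

Let $v_{rj}\in\mathcal T\times\mathcal D$ represent the functional $(\Theta,\Delta)\mapsto(\Theta-\Xi\Delta)_{rj}$. Since $\Delta$ is strictly upper triangular, $v_{rj}$ depends only on the columns of $\Xi$ before $j$. The bounds on the rows of $U$, $V$ and $\Xi$ give $\|v_{rj}\|=\tilde O(\eta)$. Also, $\|\sum v_{rj}v_{rj}^\top\|\le(1+\|\Xi\|)^2\le C$.

Applying (T1) to the martingale $\sum(E_{rj}-q)v_{rj}v_{rj}^\top$ shows that it is $\tilde O(\eta)$. So, uniformly in $\Theta$ and $\Delta$,
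$$\|E\circ(\Theta-\Xi\Delta)\|_F^2\ge q\|\Theta-\Xi\Delta\|_F^2-o(1)\big(\|\Theta\|_F^2+\|\Delta\|_F^2\big).$$

Put $\Pi=\mathrm{Id}-VV^\top$. Row $i$ of $\Delta$ is supported on $\mathrm{ch}(i)$, so (5) gives $\|\Delta\Pi\|_F^2\ge(q-o(1))\|\Delta\|_F^2$. The columns of $\Theta\Pi$ lie in the span of $U$. Multiplying $\Theta-\Xi\Delta$ by $\Xi^\top$ on the left and by $\Pi$ on the right therefore yields
$$\|\Theta-\Xi\Delta\|_F\ge c\|\Delta\|_F-O(\delta)\|\Theta\|_F.$$
The same norm is at least $\|\Theta\|_F-C\|\Delta\|_F$, and hence at least $c(\|\Theta\|_F+\|\Delta\|_F)$. Replacing $\Xi$ by $\Gamma$ costs $O(\delta)\|\Delta\|_F$. This proves (6).

**A starting point.** Let $M_0$ be the upper triangular part of $\bar K_{II}$, including the diagonal, and put
$$N_0=q^{-1}E\circ(\Gamma M_0).$$
We have $K_{II}=R_{II}(\mathrm{Id}-P_{II})R_{II}^\top$, and $\|P_{II}\|=O(\delta^2)$ by (2). Hence
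$$\bar K_{II}=M+M^\top-\mathrm{Id}+O(\delta^2).$$
By (T4), the strictly upper triangular matrix $\Delta_0=M_0-M$ is $\tilde O(\delta^2)$. It does not depend on $\Xi$.

From (4) and $E\circ\Xi=0$,
$$N_0-N=\Gamma\Delta_0+\sum_{r,j}(E_{rj}/q-1)\,(N+\Gamma\Delta_0)_{rj}\,e_re_j^\top.$$
Column $j$ of $\Gamma\Delta_0=(\Xi+N)M^{-1}\Delta_0$ depends only on earlier columns of $\Xi$, so the sum is again a martingale. All rows and columns of $N+\Gamma\Delta_0$ have norm $\tilde O(\delta\eta)$. By (T1),
$$\|N_0-N\|=\tilde O(\delta\eta)=o(\delta/L).$$
Thus $l$ is the number of singular values of $N_0$ above $\delta/L$. If $l=0$, we are done.

**Iteration.** The matrix $N$ lies in both of the known convex sets
$$\mathcal A=\{\Gamma(\mathrm{Id}+\Delta)-\Xi':\Delta\in\mathcal D,\ E\circ\Xi'=0\},\qquad\mathcal C=\{N':\|N'-N_0\|\le\delta/L\}.$$
Obtain $N_{t+1}$ from $N_t$ in three steps: take the best rank-$l$ approximation $N'$, project it onto $\mathcal A$, and project the result onto $\mathcal C$. The projections are in Frobenius norm. The first is a least-squares problem, which is well conditioned by (6) with $\Theta=0$. The second clips singular values.

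Let $\Theta=N'-N$. Since $N_t\in\mathcal C$, we have $\|N_t-N\|\le2\delta/L$, and therefore $\|\Theta\|\le4\delta/L$.

Write $\Theta$ in blocks with respect to the singular bases of $N$, and let $D$ be the diagonal matrix of non-zero singular values of $N$. As $N'$ has rank $l$,
$$\Theta_{22}=\Theta_{21}(D+\Theta_{11})^{-1}\Theta_{12}.$$
So the component of $\Theta$ orthogonal to $\mathcal T$ has Frobenius norm $O(1/L)\|\Theta\|_F$.

By symmetry, the same holds for the tangent space at $N'$. The matrix $N_t-N'$ is orthogonal to that space, so $\Theta$ and $N_t-N$ have the same projection onto it. It follows that
$$\|\Theta\|_F\le(1+O(1/L))\,\|N_t-N\|_F.$$

The distance from $N'$ to $\mathcal A$ is $\min_{\Delta\in\mathcal D}\|E\circ(\Theta-\Gamma\Delta)\|_F$. By (6), it is at least $(c-O(1/L))\|\Theta\|_F$. By Pythagoras, projecting onto $\mathcal A$ shrinks the distance to $N$ by a constant factor. Projecting onto $\mathcal C$ does not increase it.

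With sampling error, $N$ still lies in $\mathcal C$, and the projection onto $\mathcal A$ changes by at most $m^C\zeta$. Hence
$$\|N_{t+1}-N\|_F\le(1-c)\|N_t-N\|_F+m^C\zeta,$$
and $O(\log(1/\zeta))$ iterations compute $N$ stably.

**From $N$ to $F$.** The system $E\circ(\Gamma M-N)=0$ with $M\in\mathrm{Id}+\mathcal D$ is well conditioned by (6). It gives $M$, and then (4) gives $\Xi$. So we know the covariances involving $H$ in (3).

With $W'=W_It_I$, we have $\mathrm{Cov}(H)=t_I^2+W'^\top W'$ and $\Pi W'^\top=0$. The diagonal of $\Pi\,\mathrm{Cov}(H)$ is therefore $\Pi_{jj}t_j^2$, where $\Pi_{jj}\ge1/2$. This gives $t_I$, and hence $W'^\top W'$, whose non-zero eigenvalues are at least $c\delta^2$. Factorizing it gives $OW'$ for some orthogonal $O$.

Finally, $F'=\mathrm{Cov}(Y',\tilde Z)$ satisfies
$$\mathrm{Cov}(Y'_J,H)=F'_JW',\qquad M^\top F_I'-\Xi^\top F'_J=W'^\top.$$
These equations determine $F'O^\top$ stably. ∎

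### B.3. Proof of Theorem 2

By Lemma 7, we know $\Sigma^0=\Sigma-FF^\top=(RR^\top)^{-1}$ up to scale factors $\asymp1$. Its eigenvalues lie in $[c,m^2]$.

**There are few ancestral sets.** A set $S$ of observed nodes is ancestral in $G_X$ with probability $q^{\mathrm{inv}(S)}$, where $\mathrm{inv}(S)$ counts the pairs $u<v$ with $u\notin S$ and $v\in S$. Summing over $|S|=s$ gives a Gaussian binomial coefficient, which is at most $\prod_{t\ge1}(1-q^t)^{-1}$. So the expected number of ancestral sets of each size is at most $C$. Given that $S$ is ancestral, $G[S]$ is an Erdős–Rényi DAG on $s$ nodes.

**Their moral graphs are visible.** For ancestral $S$, we have $(\Sigma^0_{SS})^{-1}=R_{SS}R_{SS}^\top$, with off-diagonal entries
$$-\bar a_{ri}+\sum_{u\in S}a_{ru}a_{iu}.$$
Such an entry is zero unless $r$ and $i$ are adjacent in the moral graph of $G[S]$. If they are, then given the graph, the entry has density at most $Cm$. By a union bound, with probability $1-O(1/m)$, all these non-zero entries exceed $m^{-5}$ in magnitude, for all ancestral $S$. Thresholding at $m^{-6}$ thus gives the moral graphs.

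**Minimum degree finds a sink.** Choose $\varepsilon>0$ with $(1-q^2)(1-\varepsilon)-\varepsilon>p+\varepsilon$. In an Erdős–Rényi DAG on $s$ nodes, the following hold with probability at least $1-Cs^2e^{-cs}$.

- The last node has at most $(p+\varepsilon)s$ parents.
- Every node that is not a sink has a child among the last $\lceil\varepsilon s\rceil$ nodes.
- For any node $i$ and any $u\ne i$ among these last nodes, at least $((1-q^2)(1-\varepsilon)-\varepsilon)s$ other nodes are neighbours of $i$ or parents of $u$.

Then every non-sink has larger moral degree than the last node. Put $s_0=\lceil\log\log m\rceil$ and sum over $s\ge s_0$. With probability $1-o(1)$, in every ancestral set of size at least $s_0$, each node of minimum moral degree is a sink.

Starting from all nodes, we repeatedly remove a node of minimum moral degree, breaking ties by label. The remaining set stays ancestral. When a sink $j$ is removed from $S$, column $j$ of $R_{SS}R_{SS}^\top$ equals column $j$ of $R_{SS}$. This gives the parents of $j$, their weights, and the noise scale of $Y_j$. Each inverse is computed afresh from $\Sigma^0$, so errors do not accumulate. We stop at an ancestral set $S_0$ of size $s_0$, which depends only on $G_X$.

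**The first nodes.** We try all $s_0!=m^{o(1)}$ orders $\pi$ of $S_0$. Using $\Sigma^0$, we regress each $Y_j$ on its predecessors in $\pi$, and call the coefficients $\beta^\pi_{ij}$.

On $S_0$ we have $\|A\|\le m^{-1/2+o(1)}$, so
$$\Sigma^0=\mathrm{Id}+(A+A^\top)+\big(A^2+(A^\top)^2+A^\top A\big)+O(m^{-3/2+o(1)}).$$
Expanding the regression to second order gives, for $i$ before $j$ in $\pi$,
$$\beta^\pi_{ij}=\bar a_{ij}+\sum_u\pm\,\bar a_{iu}\bar a_{uj}+O(m^{-3/2+o(1)}). \tag{7}$$
Here $u$ ranges over the common neighbours of $i$ and $j$ for which exactly one of two statements holds: $u$ is a common child in $G$, or $u$ follows both nodes in $\pi$.

A non-empty sum in (7) has density at most $Cm$. It therefore exceeds $m^{-1.1}$ in magnitude except with probability $O(m^{-0.1})$. This allows a union bound over orders, pairs and ancestral sets of size $s_0$. So each coefficient falls into one of three ranges.

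- It is at least $cm^{-1/2}$ if $i$ and $j$ are adjacent.
- It is between $cm^{-1.1}$ and $m^{-1+o(1)}$ if they are not adjacent and the sum is non-empty.
- It is at most $m^{-3/2+o(1)}$ otherwise.

Call $\pi$ *clean* if no coefficient has magnitude in $[m^{-5/4},m^{-3/4}]$. Thus $\pi$ is clean exactly when orienting the skeleton of $G[S_0]$ by $\pi$ reproduces its v-structures. Every topological order is clean.

We choose a clean order and keep the coefficients above $m^{-3/4}$ as edges. Since $S_0$ is ancestral and all other nodes have their true parents, the resulting DAG is Markov equivalent to $G_X$. The weights have error at most $m^C\zeta$, which is at most $\alpha$ for the stated sample size. ∎

### B.4. Proof of Theorem 3

Since $F^\top R=W$, the previous steps give the vectors $\Lambda b_j$ for all $j\notin S_0$, where $\Lambda=O\Phi^{1/2}$. The set $S_0$ is independent of $B$. We now have $l\le\eta\sqrt m$.

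**Lemma 8.** *W.o.p., $\Lambda$ can be computed stably and in polynomial time, up to the order and signs of its columns.*

*Proof.* The case $l=1$ is trivial, so let $l\ge2$. Split the vectors into four batches of nearly equal size.

**Whitening.** Multiply all vectors by the inverse square root of the empirical second-moment matrix of batch 1. By (2), up to a common rotation, the vectors in the other batches become
$$y_j=s_jQz_j,\qquad s_j\asymp1,\qquad Q=Q^\top=\mathrm{Id}+\tilde O(\sqrt{l/m}).$$
Here $Q$ depends only on batch 1, and the $z_j$ have independent entries distributed as $\xi/\sqrt{E\xi^2}$. Everything we do next commutes with rotations, so we may ignore the rotation.

**Fourth moments.** Write $\Theta^\circ$ for the traceless part of a matrix. For a batch, define a self-adjoint operator on traceless symmetric matrices by
$$\Psi(\Theta)=\frac1\chi\Big(\frac1{\hat w}\sum_j(y_j^\top\Theta y_j)(y_jy_j^\top)^\circ-2\Theta\Big),\qquad\hat w=\frac{\sum_j\|y_j\|^4}{l^2+(2+\chi)l}.$$
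The denominator of $\hat w$ is $E\|z_j\|^4$, so $\hat w=(1+\tilde O(\sqrt{l/m}))\sum_js_j^4$.

We claim that w.o.p.
$$\sup_{\|\Theta\|_F=1}\|\Psi(\Theta)-\operatorname{diag}\Theta\|_F=\tilde O(l/\sqrt m), \tag{8}$$
and that for each fixed $\Theta$, w.o.p.
$$\|\Psi(\Theta)-\operatorname{diag}\Theta\|=\tilde O(\sqrt{l/m})\,\|\Theta\|_F. \tag{9}$$

Let $\|\Theta\|_F=1$. Independence of the coordinates gives
$$s_j^{-4}E\,(y_j^\top\Theta y_j)y_jy_j^\top=\operatorname{tr}(Q^2\Theta)\,Q^2+2Q^2\Theta Q^2+\chi\,Q\operatorname{diag}(Q\Theta Q)\,Q.$$
As $\Theta$ is traceless, $|\operatorname{tr}(Q^2\Theta)|\le\|Q^2-\mathrm{Id}\|_F=\tilde O(l/\sqrt m)=o(1)$. The traceless part of the right-hand side therefore differs from $2\Theta+\chi\operatorname{diag}\Theta$ by $\tilde O(l/\sqrt m)$ in Frobenius norm, and by $\tilde O(\sqrt{l/m})$ in operator norm.

It remains to bound the fluctuations. For (8), apply (T1) to the rank-one operators defined by $(y_jy_j^\top)^\circ$. They have norm $O(l^2)$ and expectation $O(1)$. For (9), we have $y_j^\top\Theta y_j=\tilde O(1)$ by (T5). The summands then have norm and variance $\tilde O(l)$, and (T1) applies again.

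**Approximate directions.** Let $\Psi$ and $\Psi'$ come from batches 2 and 3. Let $\mathcal E$ be the span of the eigenvectors of $\Psi$ with eigenvalue above $1/2$. By (8), the projection onto $\mathcal E$ is within $o(1)$ of the projection onto traceless diagonal matrices.

Draw a standard Gaussian element $\Theta$ of $\mathcal E$, by projecting a standard Gaussian symmetric matrix. Then $\|\Theta\|_F=\tilde O(\sqrt l)$ w.o.p. Its diagonal entries have variances in $[1/3,1]$ and pairwise covariances $-1/l+o(1)$.

Fix $h$. With probability at least $m^{-C}$, we have $\Theta_{hh}\in[10\sqrt L,10\sqrt L+1]$. Given such a value, the other diagonal entries have mean at most $o(\sqrt L)$ and variance at most one. They are then all below $5\sqrt L$ with probability at least $1/2$.

In that case, (9) shows that $\Psi'(\Theta)$ is within $\tilde O(l/\sqrt m)=\tilde O(\eta)$ of a diagonal matrix whose top eigenvector is $e_h$, with spectral gap at least one. So the top eigenvector $u$ of $\Psi'(\Theta)$ is within $\tilde O(\eta)$ of $\pm e_h$. Among $m^{C+1}$ draws, w.o.p. this happens for every $h$.

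**Exact directions.** Such a vector $u$ is independent of batch 4. On that batch, (T1) gives
$$u^\top y_j=s_j\big(\pm z_{hj}+\tilde O(\eta)\big).$$
Hence $|u^\top y_j|\le1/L$ holds exactly when $b_{hj}=0$. By (T1), these $y_j$ span the hyperplane $Qe_h^\perp$, with all $l-1$ singular values at least $c\sqrt m$. So we can stably compute its unit normal, which is proportional to $Q^{-1}e_h$.

We run this computation for every draw, obtaining a list of candidate unit vectors $v$. The list contains all $l$ normals, but may also contain wrong vectors.

**Discarding wrong candidates.** Let $\zeta_1=m^C\zeta$ bound the errors in the vectors $y_j$ and in their products with the correct candidates. Accept $v$ if the computed $|v^\top y_j|$ is at most $\zeta_1$ for at least a fraction $(q+q^2)/2$ of batch 4. Correct candidates reach the fraction $q-o(1)$ and are accepted.

Suppose $Qv$ has two coordinates of magnitude at least $m\zeta_1$. With probability $1-q^2$, the vector $z_j$ is non-zero in one of them, and there it has bounded density. So
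$$P\big(|v^\top Qz_j|\le C\zeta_1\big)\le q^2+O(1/m).$$
Slabs in $\mathbb R^l$ have VC dimension $O(l)$, so the empirical fractions are w.o.p. within $o(1)$ of these probabilities, uniformly in $v$ (Vershynin, 2018). Every such $v$ is therefore rejected. Each accepted vector is thus within $m^C\zeta$ of one of the $l$ normals, up to sign. We keep one vector per cluster.

Undoing the whitening gives the rows of $\Lambda^{-1}$ up to order and scale. The columns of $\Lambda$ have unit length, because $\Lambda^\top\Lambda=\Phi$. This fixes the scales up to sign. ∎

We now know $\Phi=\Lambda^\top\Lambda$ and $b_j$ for all $j\notin S_0$. By (2), the norm $\hat\gamma$ of the matrix of these columns satisfies $\hat\gamma\asymp\gamma$. Thresholding at $\hat\gamma/(L\sqrt m)$ gives the confounders of these nodes. We also know $BR^{-1}=\Lambda^{-1}OF^\top$, up to scale factors $\asymp1$ on its columns.

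It remains to treat $S_0$. For a clean order $\pi$, regress $Y_j$ on $Z$ and its predecessors. The coefficient vector of $Z$ is $b^\pi_j=BR^{-1}(e_j-\sum_i\beta_{ij}^\pi e_i)$. Expanding with (7),
$$b^\pi_{hj}=b_{hj}+\sum_i\pm\,b_{hi}\bar a_{ij}+O(\gamma m^{-3/2+o(1)}), \tag{10}$$
where $i$ ranges over the neighbours of $j$ whose edge to $j$ is reversed by $\pi$.

Suppose every reversed edge joins two nodes with the same confounders. Then the sum in (10) vanishes whenever $b_{hj}=0$. No coefficient has magnitude in the window $\hat\gamma\,[m^{-5/4},m^{-3/4}]$, and those above the window are exactly the true edges.

Otherwise, take the first pair $(h,j)$ with $b_{hj}=0$ and a non-zero term in the sum. That sum has density at most $Cm/\gamma$. So $|b^\pi_{hj}|$ lies between $c\gamma m^{-1.1}$ and $\gamma m^{-1+o(1)}$, except with probability $O(m^{-0.1})$. We again take a union bound over orders and ancestral sets.

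We choose a clean order with no coefficient in the window. One exists, since every topological order qualifies. The chosen order preserves the v-structures among observed nodes. It reverses only edges whose ends have the same confounders, so it also preserves the v-structures involving $Z$. The returned graph is therefore equivalent to $G$.

If no other graph is equivalent to $G$, the chosen order is topological. The regression coefficients are then the true weights, up to the error $m^C\zeta\le\alpha$. ∎

### B.5. Proof of Corollary 4

An edge $i\to j$ is *covered* if the parents of $j$ are exactly $i$ and the parents of $i$. Reversing a covered edge preserves Markov equivalence. Conversely, if two distinct DAGs are Markov equivalent, one of the edges on which they differ is covered (Chickering, 1995). So another graph is equivalent to $G$ exactly when some edge between observed nodes is covered.

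The edge $i\to j$ is present and covered with probability $p\,(p^2+q^2)^{l+i-1}q^{j-i-1}$. The pair $(1,2)$ gives the lower bound, and summing over $i<j$ gives the upper bound. ∎

### B.6. Proof of Proposition 1

Let $s=\lceil C_1\log m\rceil$ with $C_1$ large. With probability tending to one, any two disjoint sets of $s$ observed nodes are joined by an edge, because $m^{2s}q^{s^2}\to0$. If $l\ge C\log m$ with $C$ large, then by Chernoff's bound any two observed nodes also share at least $s$ confounders.

Consider a minor with rows $S_1\cup S_3$ and columns $S_2\cup S_3$, where the three sets are disjoint and $|S_1|=|S_2|$. Greedily match $S_1$ to $S_2$ along edges until fewer than $s$ pairs remain. Pair up the remaining nodes arbitrarily, and assign distinct common confounders to these pairs.

Set the weights of the matching edges, and of the edges from each assigned confounder to its pair, to one. Set all other weights to zero. After reordering, the submatrix is block diagonal. Its blocks are non-zero scalars and one principal submatrix of $\Phi$, so it is nonsingular.

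The minor is therefore a non-zero polynomial in the weights of $G$. These weights have a joint density, so almost surely no minor vanishes. ∎
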